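\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof that Trivially Blocking\\ Linear Hybrid Systems Are Not Zeno}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Clark's theorem that a trivially blocking linear hybrid system has no Zeno trajectories. The proof consists of one limit: along a Zeno trajectory, every limiting direction of the reset locations belongs to the blocking set. It needs no first-return map and no analysis of the beating sets, and it allows the reset matrix to be singular.

Two complements are proved for invertible resets. For a trivially blocking system on $\mathbb{R}^n$, there is an explicit positive lower bound on the time spanned by $n$ consecutive resets of a nonzero trajectory. Conversely, if the system is not trivially blocking and the reset does not preserve the guard, then some choice of linear continuous dynamics produces Zeno.
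\end{abstract}

\noindent\textbf{Keywords:} Hybrid systems, Zeno trajectories, State-triggered resets

\section{Introduction}\label{sec:intro}
Linear systems that reset on a hyperplane are among the most basic models in which the state decides when a jump occurs. They are written as
\begin{equation}\label{eq:system}
  \begin{cases}
    \dot{x} = Ax, & x\notin\Sigma,\\
    x^+ = Cx, & x\in\Sigma,
  \end{cases}
  \qquad \Sigma=\{x\in\mathbb{R}^n:\lambda^\top x=0\},
\end{equation}
where $A$ and $C$ are real $n\times n$ matrices and $\lambda\ne0$. A trajectory is \textit{Zeno} if it resets at infinitely many distinct instants in a bounded time interval. Such trajectories fall outside the scope of the hybrid maximum principle \cite{clark_oprea}, so it is useful to be able to exclude them. The difficulty is that the guard $\Sigma$ always meets its image $C\Sigma$, and so one reset may follow another without delay.

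Clark \cite[Theorem 4]{clark} gave a criterion that involves only $C$ and $\lambda$. Call \eqref{eq:system} \textit{trivially blocking} if the origin is the only point whose iterates under $C$ all lie on the guard. Clark's theorem states that, for such a system with $C$ invertible, no trajectory with a nonzero initial condition is Zeno. The proof in \cite{clark}, which is the only one we know of, takes a limit point of the reset locations in projective space and then seeks a positive lower bound on the time needed to return to the guard. For this it introduces a piecewise-defined full reset map, the flow-invariant parts of the beating sets, and a lemma on the first-return time. It then descends through the beating sets with a case distinction at each level.

Can the return time be avoided altogether? It can. We keep the first step of \cite{clark}, the passage to a limiting direction $u$, and then look $j$ resets ahead. Along a Zeno trajectory the intervening flows tend to the identity, so the guard equation for that later reset becomes
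\begin{equation*}
  \lambda^\top C^ju=0 .
\end{equation*}
This holds for every $j$, which trivial blocking forbids.

The ideas behind this step have precedents. Rescaling is standard for homogeneous hybrid systems, whose Zeno behavior is studied by Goebel and Teel \cite{goebel_teel}. The principle that solutions with vanishing flow times converge to a purely discrete solution is familiar from the theory of graphical convergence of hybrid arcs \cite{gst}. Our limit is an elementary instance of that principle, and none of the theory is needed for it. Zeno has also been excluded under different hypotheses: for reset control systems, where $C$ is a projection and its fixed points are removed from the guard \cite{banos_mulero,banos}, and for almost every initial condition in certain volume-preserving systems \cite{clark_bloch}.

This note contains the following:
\begin{itemize}
  \item A proof of Clark's theorem, for arbitrary $C$, from only the compactness of the unit sphere and the continuity of $t\mapsto e^{tA}$ (Theorem \ref{thm:no_zeno}).
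  \item A quantitative form of the theorem for invertible $C$, uniform over all nonzero initial conditions (Proposition \ref{prop:dwell}).
  \item A converse, valid when $C$ is invertible and $C\Sigma\ne\Sigma$ (Theorem \ref{thm:converse}).
\end{itemize}

The definitions are collected in \S\ref{sec:prelim}. Section \ref{sec:linear} proves the theorem and then its quantitative form. Section \ref{sec:converse} treats the converse, and Section \ref{sec:conclusion} concludes. The proof of Clark's theorem is complete at the end of \S\ref{subsec:zeno}.

\section{Preliminaries on Hybrid Trajectories}\label{sec:prelim}
We use the solution concept of \cite{clark}, which is based on \cite{gst}. Vectors carry the Euclidean norm and matrices the induced operator norm.

\begin{definition}[Solution]\label{def:solution}
  A \textit{hybrid time domain} is a finite or infinite union $E=\bigcup_{k\geq0} I^k\times\{k\}$, where $I^k=[t_k,t_{k+1}]$ and $t_0\leq t_1\leq\cdots$. The last interval, if there is one, may be open on the right or unbounded. A map $\varphi:E\to\mathbb{R}^n$ is a \textit{solution}, or \textit{trajectory}, of \eqref{eq:system} if
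  \begin{enumerate}
    \item each $\varphi(\cdot,k)$ solves $\dot{x}=Ax$ on $I^k$ and avoids $\Sigma$ on the interior of $I^k$, and
    \item for each $k\geq1$ occurring in $E$, we have $\varphi(t_k,k-1)\in\Sigma$ and $\varphi(t_k,k)=C\varphi(t_k,k-1)$.
  \end{enumerate}
\end{definition}

An interval $I^k$ may be a single point, so several resets may occur at the same instant. This is called \textit{beating} when there are finitely many of them and \textit{blocking} when there are infinitely many.

\begin{definition}[Zeno]\label{def:zeno}
  A solution is \textit{Zeno} if it has infinitely many resets, the sequence $(t_k)$ is bounded, and $t_{k+1}>t_k$ for infinitely many $k$.
\end{definition}

\begin{definition}[Blocking Set]\label{def:blocking}
  The \textit{blocking set} of \eqref{eq:system} is the subspace
  \begin{equation*}
    \Sigma_\infty:=\left\{x\in\mathbb{R}^n:\lambda^\top C^jx=0\ \text{for all } j\geq0\right\}\subseteq\Sigma .
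  \end{equation*}
  The system is \textit{trivially blocking} if $\Sigma_\infty=\{0\}$.
\end{definition}

\begin{remark}\label{rmk:forced}
  Definition \ref{def:solution} lets a solution flow away from a point of the guard. One may instead require that resets be \textit{forced}, meaning that a state on the guard must always reset, as in \cite[\S3.1]{clark}. The results below hold under either convention: those of \S\ref{sec:linear} apply to all solutions, and the solutions constructed in \S\ref{sec:converse} obey the stricter rule.
\end{remark}

\section{Dynamics of Trivially Blocking Systems}\label{sec:linear}
For a solution $\varphi$ and $k\geq1$, let $x_k:=\varphi(t_k,k-1)$ be the location of the $k$th reset, and let $\tau_k:=t_{k+1}-t_k\geq0$ be the time until the next one. Simultaneous resets are counted separately. By Definition \ref{def:solution}, $\lambda^\top x_k=0$ and $x_{k+1}=e^{\tau_kA}Cx_k$. Therefore, whenever the $(k+j)$th reset occurs,
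\begin{equation}\label{eq:ahead}
  \lambda^\top\left(e^{\tau_{k+j-1}A}C\right)\cdots\left(e^{\tau_kA}C\right)x_k=\lambda^\top x_{k+j}=0 .
\end{equation}
The product has $j$ factors and is the identity when $j=0$.

\subsection{Absence of Zeno Trajectories}\label{subsec:zeno}
\begin{theorem}\label{thm:no_zeno}
  If \eqref{eq:system} is trivially blocking, then none of its solutions is Zeno. The matrix $C$ need not be invertible.
\end{theorem}
\begin{proof}
  Consider a Zeno solution. The times $t_k$ are nondecreasing and bounded, so $\tau_k\to0$. No $x_k$ is zero, since otherwise the solution would stay at $0\in\Sigma$ from then on, and every later $\tau_i$ would vanish. Hence $x_k/\lVert x_k\rVert$ converges along a subsequence to a unit vector $u$.

  Fix $j\geq0$, divide \eqref{eq:ahead} by $\lVert x_k\rVert$, and let $k\to\infty$ along this subsequence. Since the whole sequence $(\tau_k)$ tends to zero, each of the $j$ factors tends to $C$, and we obtain $\lambda^\top C^ju=0$. As $j$ was arbitrary, the unit vector $u$ lies in $\Sigma_\infty=\{0\}$, a contradiction.
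\end{proof}

\subsection{Spacing of Resets}
Estimating the error in the above limit shows how closely resets can be packed.

\begin{proposition}\label{prop:dwell}
  Let \eqref{eq:system} be trivially blocking with $C$ invertible, and set
  \begin{equation*}
    \sigma:=\min_{\lVert u\rVert=1}\ \max_{0\leq j<n}\ \frac{\lvert\lambda^\top C^ju\rvert}{\lVert\lambda\rVert\,\lVert C\rVert^j}.
  \end{equation*}
  Then $\sigma>0$, and any $n$ consecutive reset times of a solution with nonzero initial condition satisfy
  \begin{equation}\label{eq:dwell}
    \lVert A\rVert\,(t_{k+n-1}-t_k)\geq\log(1+\sigma).
  \end{equation}
\end{proposition}
\begin{proof}
  If $\lambda^\top C^ju=0$ for $0\leq j<n$, then $u\in\Sigma_\infty=\{0\}$ by the Cayley--Hamilton theorem. Thus $\sigma>0$ by compactness.

  Put $T=t_{k+n-1}-t_k$. For $0\leq j<n$, let $P_j$ be the product of the $j$ factors in \eqref{eq:ahead}. Write each factor as $C+(e^{\tau_iA}-\mathrm{Id})C$ and multiply out. Since $\lVert e^{\tau_iA}-\mathrm{Id}\rVert\leq e^{\tau_i\lVert A\rVert}-1$, this gives
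  \begin{equation*}
    \lVert P_j-C^j\rVert\leq\lVert C\rVert^j\left(\prod_{i=k}^{k+j-1}e^{\tau_i\lVert A\rVert}-1\right)\leq\lVert C\rVert^j\left(e^{T\lVert A\rVert}-1\right).
  \end{equation*}
  The flow and the reset are invertible, so $x_k\neq0$. With $u=x_k/\lVert x_k\rVert$, equation \eqref{eq:ahead} yields $\lambda^\top C^ju=\lambda^\top(C^j-P_j)u$ for $0\leq j<n$. Hence $\sigma\leq e^{T\lVert A\rVert}-1$, which is \eqref{eq:dwell}.
\end{proof}

\begin{remark}
  For $n\geq2$, no positive bound holds for $n-1$ resets. The equations $\lambda^\top C^jx=0$, $0\leq j\leq n-2$, have a nonzero solution, and from that point $n-1$ resets occur at the same instant.
\end{remark}

\section{Systems with a Nontrivial Blocking Set}\label{sec:converse}
Linearity alone does not prevent Zeno. The next example is obtained from the affine system in \cite[Example 1]{clark} by turning its constant drift into a third coordinate.

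\begin{example}[Linear Zeno]\label{ex:zeno}
  For $x=(p,q,r)\in\mathbb{R}^3$, consider
  \begin{equation*}
    \begin{cases}
      (\dot p,\dot q,\dot r)=(r/2,\,-r,\,0), & q\neq0,\\
      (p,q,r)^+=(q,p,r), & q=0.
    \end{cases}
  \end{equation*}
  Starting with a reset at $(1/2,0,1)$ gives $x_k=(2^{-k},0,1)$ and $\tau_k=2^{-k}$, so this solution is Zeno. Its limiting direction $(0,0,1)$ spans $\Sigma_\infty$.
\end{example}

Here the blocking set supplies a drift that returns the state to the guard ever more quickly. The same mechanism works for any invertible reset that does not preserve the guard and has a nontrivial blocking set.

\begin{theorem}\label{thm:converse}
  Fix $\lambda\neq0$ and an invertible matrix $C$ with $C\Sigma\neq\Sigma$. Then \eqref{eq:system} is free of Zeno solutions for every matrix $A$ if and only if $\Sigma_\infty=\{0\}$.
\end{theorem}
\begin{proof}
  One direction is Theorem \ref{thm:no_zeno}. For the other, let $0\neq v\in\Sigma_\infty$. The vectors $v_k:=C^kv$ are nonzero and lie in $\Sigma_\infty$. Countably many hyperplanes do not cover $\mathbb{R}^n$, so there is a vector $\beta$ with $\beta_k:=\beta^\top v_k\neq0$ for all $k\geq1$.

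  Since $C\Sigma$ is a hyperplane different from $\Sigma$, there is $y\in\Sigma$ with $Cy\notin\Sigma$. Then $y\notin\Sigma_\infty$, while $\Sigma_\infty+\mathbb{R}y\subseteq\Sigma$ does not contain $Cy$. The sum $\Sigma_\infty\oplus\mathbb{R}y\oplus\mathbb{R}Cy$ is therefore direct. Define $A$ to be zero on a complement of this sum, and set
  \begin{equation*}
    Ay=ACy=0,\qquad Aw=\tfrac12(\beta^\top w)\,y-(\beta^\top C^{-1}w)\,Cy\quad\text{for } w\in\Sigma_\infty .
  \end{equation*}
  Then $A^2=0$, so $e^{sA}=\mathrm{Id}+sA$. The points $z_k:=v_k+2^{-k}\beta_k\,y$ lie on $\Sigma$, and
  \begin{equation*}
    e^{sA}Cz_k=v_{k+1}+\tfrac{s}{2}\,\beta_{k+1}\,y+\left(2^{-k}-s\right)\beta_k\,Cy .
  \end{equation*}
  This point is off the guard for $0\leq s<2^{-k}$ and equals $z_{k+1}$ at $s=2^{-k}$. Starting with a reset at $z_1$, we obtain a solution with $x_k=z_k$ and $\tau_k=2^{-k}$, which is Zeno.
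\end{proof}

\begin{remark}
  In the excluded case $C\Sigma=\Sigma$, the blocking set is the whole guard. With forced resets, every solution that reaches the guard is then blocking.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}
The limiting directions of the reset locations of a Zeno solution of \eqref{eq:system} lie in the blocking set, and this observation alone proves Clark's theorem. For invertible resets that do not preserve the guard, trivial blocking is also necessary for Zeno to be absent for every $A$. Two questions are not addressed here:
\begin{enumerate}
  \item When $\Sigma_\infty\neq\{0\}$, which matrices $A$ admit a Zeno solution?
  \item For a given trivially blocking system, what is the best constant in \eqref{eq:dwell}?
\end{enumerate}

\end{document}
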